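\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\CR}{\mathrm{CR}^*}
\newcommand{\spm}{F^{\mathrm{SPM}}}
\newcommand{\xe}{\xi_{\mathrm{eff}}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\epsilon}{\varepsilon}

\title{Optimal Learning Rates for Follow-the-Regularized-Leader:\\ Exact Competitive Ratios and Non-Monotone Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tuning the learning rate of Follow-the-Regularized-Leader (FTRL) amounts to minimizing a sum of stability and penalty terms online. Ito, Tsuchiya and Honda (2024) placed the optimal competitive ratio of this problem between $\sqrt{\xi}$ and $4\sqrt{\xi}$ for $\xi$-approximately non-increasing penalties. We determine the ratio exactly for every $\xi$ and every horizon $T$, and give a policy that attains it. It is specified by a scalar recursion and converges to $\sqrt{2\xi}$ at rate $T^{-2/3}$. The limit is achieved by stability-penalty matching, which knows neither $T$ nor $\xi$. We also remove the monotonicity assumption: on every instance, stability-penalty matching has ratio at most $\sqrt{2\xe}$, where $\xe$ is an averaged measure of non-monotonicity that never exceeds $\xi$ and can stay bounded as $\xi\to\infty$. For every distribution of monotonicity violations, this bound is within a factor $\sqrt2$ of the best possible. As applications, we obtain optimal leading constants for rules that use only past feedback and for stability terms with any positive exponent.
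\end{abstract}

\section{Introduction}
Many algorithms for online learning and bandit problems are instances of \textit{follow-the-regularized-leader} (FTRL). In round $t$, FTRL minimizes $\sum_{s<t}\hat f_s(x)+\beta_t\psi(x)$ over a convex set, where the $\hat f_s$ are loss estimates, $\psi$ is a regularizer, and $1/\beta_t$ is the learning rate. The usual regret analysis \citep[Exercise 28.12]{LS20} leads to a bound of the form
\begin{align}\label{eq:F}
F(\beta;z,h)=\underbrace{\sum_{t=1}^T\frac{z_t}{\beta_t}}_{\text{stability}}
+\underbrace{\sum_{t=1}^T(\beta_t-\beta_{t-1})h_t}_{\text{penalty}},
\qquad 0=\beta_0\le\beta_1\le\dots\le\beta_T,
\end{align}
whose coefficients $z_t\ge0$ and $h_t>0$ are revealed over time.

\citet{ITH24} proposed to judge a rule for choosing $\beta_t$ by its \textit{competitive ratio}, which compares the resulting value of $F$ with the minimum $F^*(z,h)$ in hindsight. They considered the class $H_\xi^T$ of $\xi$-approximately non-increasing sequences, defined by $h_t\le\xi h_s$ for all $s<t$. Their Theorem~1 gives the lower bound $\frac{\sqrt{T-1}}{\sqrt T+\xi}\sqrt\xi$ on this class. Their Theorem~2 gives the upper bound $4\sqrt\xi$ for \textit{stability-penalty matching} (SPM), the rule that chooses $\beta_t\ge\beta_{t-1}$ so that
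\begin{align}\label{eq:spm}
\beta_t(\beta_t-\beta_{t-1})=z_t/h_t .
\end{align}
SPM has since been adapted to several other best-of-both-worlds problems \citep{TI24,NIKM25,LHIK26}, but to our knowledge neither bound on the ratio has been improved. Appendix~\ref{sec:related} discusses further literature, including the classical factor $\sqrt2$ for constant $h_t$.

These results leave two questions. The first is the value of the optimal ratio: the two bounds differ by more than a factor $4$, and by an unbounded factor when $\xi\gg\sqrt T$. The second is whether $\xi$ is the right parameter, since a single unusually large $h_t$ can make it arbitrarily large. This paper answers both.

\subsection{Main contribution}
Let $\CR(T,\xi)$ be the optimal competitive ratio on $H_\xi^T$ among policies that may be randomized and may know $T$ and $\xi$. Given $c>0$, start from $d_1=1/\xi$ and, as long as $d_t\le c^2$, set
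\begin{align}\label{eq:rec}
a_t=c-\sqrt{c^2-d_t},\qquad s_t=c-\frac1{2a_t},\qquad d_{t+1}=1+(s_t^+)^2,
\end{align}
where $s^+=\max\{s,0\}$. We call $c$ \textit{$(T,\xi)$-admissible} if $d_1,\dots,d_T\le c^2$, and write $c(T,\xi)$ for the smallest admissible value. Let $m_t=\min_{j\le t}h_j$.

\begin{theorem}\label{thm:exact}
For every $T\in\mathbb N$ and $\xi\ge1$, we have $\CR(T,\xi)=c(T,\xi)\sqrt\xi$. This ratio is attained by the deterministic policy
\begin{align}\label{eq:policy}
\beta_t=\max\Bigg\{\beta_{t-1},\ \frac1{a_t}\sqrt{\frac1\xi\sum_{j=1}^t\frac{z_j}{m_j}}\Bigg\},
\end{align}
where $a_t$ is given by \eqref{eq:rec} with $c=c(T,\xi)$. As $T\to\infty$, uniformly in $\xi\ge1$,
\begin{align}\label{eq:asym}
\CR(T,\xi)^2=2\xi\Big(1-(1+o(1))\,(\pi/T)^{2/3}\Big).
\end{align}
\end{theorem}

To go beyond $H_\xi^T$, we look at the distribution of the \textit{violations} $\rho_t=h_t/m_t\ge1$, whose maximum is the smallest valid $\xi$. Draw a round $t$ with probability proportional to its stability term under the offline optimum. We call the law $\nu$ of $\rho_t$ the \textit{profile} of the instance, and define
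\begin{align}\label{eq:xe}
\xe(\nu)=\left(\int_0^\infty\sqrt{f_\nu(\theta)}\dd\theta\right)^2,
\qquad f_\nu(\theta)=\E_{\rho\sim\nu}\left[\frac{\mathbf 1[\rho>\theta]}{\rho}\right].
\end{align}
Lemma~\ref{lem:xe} shows that $\xe\le\xi$ on $H_\xi^T$, and that $\xe\le\frac{\pi}{\sqrt3}\sqrt{\E_\nu[\rho^2]}$ always holds.

\begin{theorem}\label{thm:spm}
For every nonzero $z\in\re_{\ge0}^T$ and every $h\in\re_{>0}^T$, with profile $\nu$, the cost of \eqref{eq:spm} satisfies
\begin{align}\label{eq:spmratio}
\spm(z,h)\le\sqrt{\frac{2T}{T+1}\,\xe(\nu)}\;F^*(z,h).
\end{align}
In addition, with $Z=\sum_tz_t$, $Q=\sum_tz_th_t$ and $h_{\max}=\max_th_t$,
\begin{align}\label{eq:data}
\spm(z,h)\le2\inf_{\epsilon>0}\sqrt{(Q+2\epsilon Z)\log(1+h_{\max}/\epsilon)} .
\end{align}
\end{theorem}

Together, \eqref{eq:asym} and \eqref{eq:spmratio} close the gap $[\sqrt\xi,4\sqrt\xi]$ in Corollary~1 of \citet{ITH24}.

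\begin{corollary}\label{cor:any}
For every $\xi\ge1$, the optimal competitive ratio on $\xi$-approximately non-increasing sequences of arbitrary length is exactly $\sqrt{2\xi}$. SPM attains it for all $\xi$ simultaneously.
\end{corollary}

The gain from $\xe$ can be unbounded. Let $z_t=1$ for all $t$, and let $h_t=1$ except that $h_t=T$ in one round $t\ge2$. Then $\xi=T$, so the earlier bound on the ratio is $4\sqrt T$. Here $f_\nu\le1$ on $[0,1)$ and $f_\nu=T^{-2}$ on $[1,T)$, so $\xe\le4$ and \eqref{eq:spmratio} gives $2\sqrt2$. The next theorem shows that no function of the profile can replace $\xe$ and gain more than a constant.

\begin{theorem}\label{thm:profile}
Let $\nu$ be any probability distribution on $[1,\infty)$. Consider the instances, of any length, whose profile is stochastically dominated by $\nu$. On this class, no policy has a competitive ratio below $\sqrt{\xe(\nu)}$, even if it knows $\nu$ and $T$, whereas SPM has ratio at most $\sqrt{2\xe(\nu)}$. In particular, a finite ratio is achievable if and only if $\xe(\nu)<\infty$.
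\end{theorem}

\begin{table}[t]
\centering
\caption{Competitive ratios for $h\in H_\xi^T$. The third and fourth rows hold up to additive terms that do not grow with $T$ when $z_t$ is bounded.}
\label{tab:main}
\begin{tabular}{lcc}
\toprule
Input for $\beta_t$ & \citet{ITH24} & This paper\\
\midrule
$z_{1:t},h_{1:t}$ & $4\sqrt\xi$ & $\sqrt{2\xe}\le\sqrt{2\xi}$\\
$z_{1:t},h_{1:t},T,\xi$ & $4\sqrt\xi$ & $c(T,\xi)\sqrt\xi$\\
$z_{1:t-1},h_{1:t-1},\xi$ & $4\sqrt\xi$ & $\sqrt{2\xi}$\\
$z_{1:t-1},h_{1:t-1}$ & -- & $\sqrt{2\xi}$\\
\midrule
Lower bound & $\frac{\sqrt{T-1}}{\sqrt T+\xi}\sqrt\xi$ & $c(T,\xi)\sqrt\xi\to\sqrt{2\xi}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Application: past feedback and other exponents}
In FTRL, $z_t$ and $h_t$ are often available only after $\beta_t$ has been fixed. Section~\ref{sec:app} shows that the leading constant $\sqrt{2\xi}$ survives this delay, even when $\xi$ is unknown. It also gives a competitive bound for the update used in the best-of-both-worlds algorithms of \citet{ITH24}, and determines the optimal ratio for stability terms $z_t\beta_t^{-p}$ with any $p>0$. Table~\ref{tab:main} collects the bounds for $p=1$.

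As in \citet{ITH24}, the online and offline costs are compared on the same sequence $(z,h)$. Our lower bounds therefore concern the optimization of \eqref{eq:F}. They are not lower bounds on regret, and we do not claim better orders for best-of-both-worlds regret.

\section{Problem Setup}\label{sec:setup}
An \textit{instance} is a pair $(z,h)\in\re_{\ge0}^T\times\re_{>0}^T$, and a \textit{schedule} is a sequence $0=\beta_0\le\dots\le\beta_T$. We write $[T]=\{1,\dots,T\}$ and $\Delta_t=\beta_t-\beta_{t-1}$, with the conventions $0/0=0$ and $z/0=\infty$ for $z>0$. The function $F(\cdot\,;z,h)$ is convex, lower semicontinuous and coercive on schedules, so its minimum $F^*(z,h)$ is attained.

A \textit{policy} produces a schedule in which $\beta_t$ depends only on $(z_{1:t},h_{1:t})$ and on internal randomness. It is \textit{$C$-competitive} on a class if its expected cost is at most $CF^*$ on every instance of the class. By Jensen's inequality, replacing $\beta_t$ with $\E[\beta_t]$ yields a deterministic policy of no larger cost. It thus suffices to prove lower bounds for deterministic policies.

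Throughout, we use
\[
m_t=\min_{j\le t}h_j,\qquad \rho_t=\frac{h_t}{m_t},\qquad u_t=\frac{z_t}{m_t},\qquad U_t=\sum_{j\le t}u_j,\qquad \lambda_t=m_t-m_{t+1}\ge0,
\]
with $m_{T+1}=0$. Note that $\rho_1=1$, and that $h\in H_\xi^T$ if and only if $\max_t\rho_t\le\xi$. The following identity writes any instance as a nonnegative combination of instances in which the first penalty coefficient is the smallest.

\begin{lemma}\label{lem:dec}
Every schedule $\beta$ satisfies
\[
F(\beta;z,h)=\sum_{k=1}^T\lambda_k\,F(\beta_{1:k};u_{1:k},\rho_{1:k})\ \ge\ 2\sum_{k=1}^T\lambda_k\sqrt{U_k}.
\]
\end{lemma}
\begin{proof}
Round $t$ costs $m_t(u_t/\beta_t+\rho_t\Delta_t)$, and $m_t=\sum_{k\ge t}\lambda_k$. Exchanging the sums gives the identity. Since $\beta$ is non-decreasing and $\rho_t\ge1$, we have $F(\beta_{1:k};u_{1:k},\rho_{1:k})\ge U_k/\beta_k+\beta_k\ge2\sqrt{U_k}$.
\end{proof}

In particular, if $h_1=1=\min_th_t$, then the constant schedule $\sqrt Z$ is optimal and $F^*=2\sqrt Z$.

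\begin{definition}\label{def:profile}
Let $z\ne0$ and let $\gamma$ be an optimal schedule. Put $V=\sum_tz_t/\gamma_t$ and $w_t=z_t/(V\gamma_t)$. The \textit{profile} of $(z,h)$ is $\nu=\sum_tw_t\delta_{\rho_t}$.
\end{definition}

By strict convexity, all optimal schedules agree on the rounds with $z_t>0$, so the profile is well defined. We say that $\nu'$ is \textit{stochastically dominated} by $\nu$, written $\nu'\preceq\nu$, if $\nu'((\theta,\infty))\le\nu((\theta,\infty))$ for all $\theta$. The next lemma is proved in Appendix~\ref{sec:proofxe}.

\begin{lemma}\label{lem:xe}
Let $\nu$ and $\nu'$ be probability distributions on $[1,\infty)$.
\begin{itemize}
\item[(i)] If $\nu$ is supported on $[1,\xi]$ and has mean $\bar\rho$, then $\xe(\nu)\le\min\{\xi,\ \bar\rho\log(1+2\xi/\bar\rho)\}$.
\item[(ii)] $\xe(\nu)\le\frac\pi{\sqrt3}\sqrt{\E_\nu[\rho^2]}$.
\item[(iii)] If $\nu'\preceq\nu$, then $\xe(\nu')\le\xe(\nu)$.
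\end{itemize}
\end{lemma}

\begin{remark}
By (ii) and Theorem~\ref{thm:spm}, a bounded second moment of the violations suffices for a constant ratio. A bounded mean does not. The density proportional to $(\rho\log\rho)^{-2}$ on $[2,\infty)$ has a finite mean, but $\sqrt{f_\nu(\theta)}=\Omega(1/(\theta\log\theta))$ is not integrable, and Theorem~\ref{thm:profile} rules out a finite ratio.
\end{remark}

\section{Stability-Penalty Matching}\label{sec:spm}
The analysis of SPM rests on a bound for the growth of $\beta$ over an arbitrary set of rounds. For the set of all rounds, this is the squaring argument familiar from AdaHedge \citep{REGK14,OH21}.

\begin{lemma}\label{lem:subset}
Let $\beta$ be given by \eqref{eq:spm} and let $\tau=\sqrt{2T/(T+1)}$. For every $A\subseteq[T]$,
\[
\sum_{t\in A}\Delta_t\le\tau\sqrt{\sum_{t\in A}z_t/h_t}.
\]
\end{lemma}
\begin{proof}
Since $\beta_t\ge\sum_{j\in A,\,j\le t}\Delta_j$, we have
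\[
2\sum_{t\in A}\frac{z_t}{h_t}=2\sum_{t\in A}\beta_t\Delta_t
\ge\Big(\sum_{t\in A}\Delta_t\Big)^2+\sum_{t\in A}\Delta_t^2
\ge\Big(1+\frac1T\Big)\Big(\sum_{t\in A}\Delta_t\Big)^2.\qedhere
\]
\end{proof}

We apply this to joint level sets of the running minimum and the violation.

\begin{proof}[Proof of Theorem~\ref{thm:spm}]
Let $A(k,\theta)=\{t\le k:\rho_t>\theta\}$. Under \eqref{eq:spm}, the stability and penalty terms are equal. As $h_t=m_t\rho_t=\sum_{k\ge t}\lambda_k\int_0^\infty\mathbf 1[\rho_t>\theta]\dd\theta$, we get
\begin{align}\label{eq:layers}
\spm=2\sum_th_t\Delta_t=2\int_0^\infty\sum_k\lambda_k\sum_{t\in A(k,\theta)}\Delta_t\dd\theta .
\end{align}
Take $\gamma$, $V$ and $w$ from Definition~\ref{def:profile}, and let $P=\sum_th_t(\gamma_t-\gamma_{t-1})$, so that $F^*=V+P$. For $t\le k$ we have $z_t=Vw_t\gamma_t\le Vw_t\gamma_k$. Lemma~\ref{lem:subset} and the Cauchy--Schwarz inequality give
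\begin{align*}
\sum_k\lambda_k\sum_{t\in A(k,\theta)}\Delta_t
&\le\tau\sqrt V\sum_k\lambda_k\sqrt{\gamma_k\sum_{t\in A(k,\theta)}\frac{w_t}{h_t}}\\
&\le\tau\sqrt V\sqrt{\sum_k\lambda_k\gamma_k}\sqrt{\sum_{t:\rho_t>\theta}\frac{w_tm_t}{h_t}}
\ \le\ \tau\sqrt{VPf_\nu(\theta)} .
\end{align*}
The last step uses $\sum_k\lambda_k\gamma_k=\sum_tm_t(\gamma_t-\gamma_{t-1})\le P$. Substituting into \eqref{eq:layers} and using $2\sqrt{VP}\le V+P$ proves \eqref{eq:spmratio}.

For \eqref{eq:data}, apply Lemma~\ref{lem:subset} to the sets $\{t:h_t>\theta\}$ and then use Cauchy--Schwarz:
\[
\Big(\sum_th_t\Delta_t\Big)^2
\le\Bigg(\int_0^{h_{\max}}\sqrt{2\sum_{t:h_t>\theta}\frac{z_t}{h_t}}\dd\theta\Bigg)^2
\le\int_0^{h_{\max}}\frac{\dd\theta}{\theta+\epsilon}\cdot\sum_t\frac{2z_t}{h_t}\int_0^{h_t}(\theta+\epsilon)\dd\theta .
\]
The right-hand side equals $(Q+2\epsilon Z)\log(1+h_{\max}/\epsilon)$.
\end{proof}

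\begin{remark}
Letting $\epsilon\to\infty$ in \eqref{eq:data} gives $\sqrt{8h_{\max}Z}$, and $\epsilon=Q/(2Z)$ gives $\sqrt{8Q\log(1+2h_{\max}Z/Q)}$. Since $\log(1+x)\le\log y+x/y$ for $x\ge0$ and $y\ge1$, these imply both $(z,h)$-dependent bounds in Theorem~2 of \citet{ITH24}, with explicit constants. Also, \eqref{eq:spmratio} is an equality for $z_t=t$ and $h_t=1$, where $\beta_t=t$. For $\xi=1$, the ratio of SPM thus falls short of $\sqrt2$ by $\Theta(1/T)$, whereas the optimal ratio for a known horizon does so by $\Theta(T^{-2/3})$.
\end{remark}

\section{Optimal Policy for a Given Horizon}\label{sec:exact}
We begin with some properties of \eqref{eq:rec}. The number $a_t$ is the smaller root of $X^2-2cX+d_t$, and hence
\begin{align}\label{eq:ids}
0<a_t\le c,\qquad a_t^2\le d_t,\qquad 2s_t=2c-\frac1{a_t}=a_t+\frac{d_t-1}{a_t}.
\end{align}
The map $d_t\mapsto d_{t+1}$ is non-decreasing on $(0,c^2]$. For $c=\sqrt2$ it fixes $3/2\ge d_1$, so $\sqrt2$ is always admissible. Admissible values are at least $1/\sqrt\xi$ and, by continuity, form a closed set. Therefore $c(T,\xi)$ exists and is at most $\sqrt2$.

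By Lemma~\ref{lem:dec}, it will be enough to control all prefixes for the single penalty sequence $h^\circ=(1,\xi,\dots,\xi)$. For $u\in\re^T_{\ge0}$ and a schedule $\beta$, put
\[
x_t=\sqrt{U_t},\qquad y_t=\sqrt\xi\,\beta_t,\qquad S_t=\sum_{j\le t}\frac{u_j}{y_j}-\Big(1-\frac1\xi\Big)y_1 .
\]
Then $F(\beta_{1:t};u_{1:t},h^\circ_{1:t})=\sqrt\xi\,(y_t+S_t)$ and $F^*(u_{1:t},h^\circ_{1:t})=2x_t$. The ratio on the first $t$ rounds is thus at most $c\sqrt\xi$ exactly when
\begin{align}\label{eq:prefix}
y_t+S_t\le2c\,x_t .
\end{align}
In the proofs, $s_t$ tracks the largest value of $S_t/(2x_t)$ that an adversary can force in $t$ rounds against a policy that maintains \eqref{eq:prefix}.

\begin{lemma}\label{lem:upper}
If $c$ is $(T,\xi)$-admissible, then $y_t=\max\{y_{t-1},x_t/a_t\}$ satisfies \eqref{eq:prefix} for all $t\in[T]$ and all $u\in\re_{\ge0}^T$.
\end{lemma}
\begin{proof}
We prove \eqref{eq:prefix} and $S_t\le2s_tx_t$ together by induction. For $t=1$, both hold with equality by \eqref{eq:ids}. Let $t\ge2$. If $x_t=0$, then $y_t=S_t=0$. Otherwise put $r=x_{t-1}/x_t$ and $\sigma=s_{t-1}^+$. Since $y_t\ge x_t/a_t$,
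\[
\frac{S_t}{x_t}\le2\sigma r+a_t(1-r^2)\le a_t+\frac{\sigma^2}{a_t}=2s_t .
\]
If $y_t=x_t/a_t$, this gives $y_t+S_t\le(1/a_t+2s_t)x_t=2cx_t$. If $y_t=y_{t-1}$, the left-hand side of \eqref{eq:prefix} grows in round $t$ by
\[
\frac{u_t}{y_t}\le\frac{a_t(x_t^2-x_{t-1}^2)}{x_t}\le2c\,(x_t-x_{t-1}),
\]
so \eqref{eq:prefix} is preserved.
\end{proof}

The converse is proved in Appendix~\ref{sec:lower}, and the lifetime of the recursion is estimated in Appendix~\ref{sec:prooftime}.

\begin{lemma}\label{lem:lower}
If $c\in(0,\sqrt2)$ is not $(T,\xi)$-admissible, then no policy is $c\sqrt\xi$-competitive on $H_\xi^T$.
\end{lemma}

\begin{lemma}\label{lem:time}
For $\epsilon\in(0,1/2)$, let $N(\epsilon)$ be the largest $T$ for which $c=\sqrt{2(1-\epsilon)}$ is $(T,1)$-admissible. Then $N(\epsilon)=(1+o(1))\,\pi\epsilon^{-3/2}$ as $\epsilon\to0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
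Let $c=c(T,\xi)$ and $h\in H_\xi^T$. Policy \eqref{eq:policy} is the schedule of Lemma~\ref{lem:upper} for $u_t=z_t/m_t$. Since $\rho_t\le h_t^\circ$ for all $t$, Lemmas~\ref{lem:dec} and~\ref{lem:upper} give
\[
F(\beta;z,h)\le\sum_k\lambda_kF(\beta_{1:k};u_{1:k},h^\circ_{1:k})\le2c\sqrt\xi\sum_k\lambda_k\sqrt{U_k}\le c\sqrt\xi\,F^*(z,h).
\]
Lemma~\ref{lem:lower} excludes every smaller ratio.

For \eqref{eq:asym}, first let $\xi=1$ and fix $\alpha\in(0,1)$. By Lemma~\ref{lem:time}, for large $T$, the value $\sqrt{2(1-\epsilon)}$ is admissible when $\epsilon=(1-\alpha)(\pi/T)^{2/3}$ and is not admissible when $\epsilon=(1+\alpha)(\pi/T)^{2/3}$. The first value bounds $\CR(T,1)$ from above, and by Lemma~\ref{lem:lower} the second bounds it from below. This proves \eqref{eq:asym} for $\xi=1$. For general $\xi$ we have $d_1\le1\le d_2$, so the monotonicity of $d_t\mapsto d_{t+1}$ yields
\begin{align}\label{eq:sandwich}
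c(T-1,1)\le c(T,\xi)\le c(T,1)\qquad(T\ge2).
\end{align}
Hence \eqref{eq:asym} holds uniformly in $\xi$.
\end{proof}

\begin{remark}
Solving \eqref{eq:rec} gives $c(1,1)=1$ and $c(2,1)=3/\sqrt8$. In particular, $\CR(T,\xi)\ge\sqrt\xi$ already for $T=2$. If $\xi\ge4/3$ and $c\ge1$, then $1/a_1=\xi(c+\sqrt{c^2-1/\xi})\ge2c$, and so $d_2=1$. For such $\xi$, the first inequality in \eqref{eq:sandwich} is an equality: $\CR(T,\xi)=\sqrt\xi\,\CR(T-1,1)$.
\end{remark}

\section{Application: past feedback and other exponents}\label{sec:app}
\subsection{Learning rates computed from past feedback}
Rule~2 of \citet{ITH24} fixes $\beta_1>0$ and sets
\begin{align}\label{eq:rule2}
\beta_{t+1}=\beta_t+\frac{z_t}{\beta_t\hat h_{t+1}},
\end{align}
where $\hat h_{t+1}>0$ is an estimate of $h_{t+1}$. Let $z_{\max}=\max_tz_t$.

\begin{theorem}\label{thm:delay}
Let $z\ne0$ and let $\beta$ be given by \eqref{eq:rule2}.
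\begin{itemize}
\item[(i)] If $h\in H_\xi^T$ and $\hat h_{t+1}=\xi m_t$, then $F\le\sqrt{2\xi}\,F^*+2z_{\max}/\beta_1+\beta_1h_1$.
\item[(ii)] If $h\in H_\xi^T$ and $\hat h_{t+1}=m_t\max_{j\le t}\rho_j$, then $F\le\sqrt{2\xi}\,F^*+(1+\xi)z_{\max}/\beta_1+\beta_1h_1$.
\item[(iii)] If $h_{t+1}\le\kappa h_t$ for all $t<T$ and $\hat h_{t+1}=h_t$, then
\[
F\le(1+\kappa)\Big(\sqrt{\xe(\nu)/2}\;F^*+z_{\max}/\beta_1\Big)+\beta_1h_1 .
\]
\end{itemize}
\end{theorem}

The rule in (ii) does not use $\xi$. The rule in (iii) is the one in Algorithm~1 of \citet{ITH24}, whose regularizers are designed to ensure $\kappa=O(1)$.

\begin{proof}
Suppose that $\hat h_{t+1}\le g_t$ for all $t\in[T]$, and let $\beta'$ be the SPM schedule for $(z,g)$. We claim that $\beta_{t+1}\ge\beta'_t$. This is clear for $t=0$. If $\beta_t\ge\beta'_{t-1}$, then
\[
\beta_{t+1}(\beta_{t+1}-\beta'_{t-1})\ge\beta_t(\beta_{t+1}-\beta_t)\ge z_t/g_t=\beta'_t(\beta'_t-\beta'_{t-1}),
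\]
and the claim follows because $b\mapsto b(b-\beta'_{t-1})$ is strictly increasing for $b\ge\beta'_{t-1}$. By telescoping, $\sum_tz_t(1/\beta_t-1/\beta_{t+1})\le z_{\max}/\beta_1$. Hence
\begin{align}\label{eq:compare}
\sum_{t=1}^T\frac{z_t}{\beta_t}\le\frac12\spm(z,g)+\frac{z_{\max}}{\beta_1}.
\end{align}
On the other hand, \eqref{eq:rule2} gives
\begin{align}\label{eq:cost2}
F=\beta_1h_1+\sum_{t=1}^T\frac{z_t}{\beta_t}+\sum_{t=1}^{T-1}\frac{h_{t+1}}{\hat h_{t+1}}\cdot\frac{z_t}{\beta_t}.
\end{align}
Part (iii) follows from \eqref{eq:compare} with $g=h$, \eqref{eq:cost2}, and Theorem~\ref{thm:spm}.

For (i) and (ii), take $g=\xi m$. By scaling, Theorem~\ref{thm:spm} for $m\in H_1^T$, and $m\le h$,
\[
\spm(z,\xi m)=\sqrt\xi\,\spm(z,m)\le\sqrt{2\xi}\,F^*(z,m)\le\sqrt{2\xi}\,F^*(z,h).
\]
In (i) we have $h_{t+1}\le\hat h_{t+1}$, which gives the bound. In (ii), put $\xi_t=\max_{j\le t}\rho_j$. Then $h_{t+1}/\hat h_{t+1}\le\xi_{t+1}/\xi_t\le1+\xi_{t+1}-\xi_t$, so \eqref{eq:cost2} contains an extra term of at most $(\xi-1)z_{\max}/\beta_1$.
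\end{proof}

\subsection{Stability terms with other exponents}
For $p>0$, define $F_p(\beta;z,h)=\sum_t(z_t\beta_t^{-p}+h_t\Delta_t)$, and let $F_p^*$ be its minimum over schedules. The following theorem is proved in Appendix~\ref{sec:proofp}.

\begin{theorem}\label{thm:p}
Let $C_p(\xi)=((p+1)\xi^p)^{1/(p+1)}$. The rule $\beta_t^p\Delta_t=pz_t/h_t$ satisfies $F_p\le C_p(\xi)F_p^*$ whenever $h\in H_\xi^T$. Conversely, on the sequence $z=(1,1,\dots)$, $h=(1,\xi,\xi,\dots)$, every policy that does not depend on $T$ has $\limsup_{T\to\infty}F_p/F_p^*\ge C_p(\xi)$.
\end{theorem}

On this sequence $z_t$ is bounded and $F_p^*\to\infty$. The case $p=1$ therefore shows that the constant $\sqrt{2\xi}$ in Theorem~\ref{thm:delay} cannot be lowered by allowing a larger additive term independent of $T$. The case $p=1/2$ is the objective of \citet{TI24} for problems with regret $\Theta(T^{2/3})$, with their additional term proportional to $1/\beta_t$ omitted. Its optimal ratio is $(9\xi/4)^{1/3}$.

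\begin{thebibliography}{99}
\bibitem[Auer et~al.(2002)]{ACG02} P.~Auer, N.~Cesa-Bianchi, and C.~Gentile. Adaptive and self-confident on-line learning algorithms. \textit{Journal of Computer and System Sciences}, 64, 2002.
\bibitem[Bartlett et~al.(2007)]{BHR07} P.~Bartlett, E.~Hazan, and A.~Rakhlin. Adaptive online gradient descent. In \textit{NeurIPS}, 2007.
\bibitem[de~Rooij et~al.(2014)]{REGK14} S.~de~Rooij, T.~van~Erven, P.~Gr\"unwald, and W.~Koolen. Follow the leader if you can, hedge if you must. \textit{Journal of Machine Learning Research}, 15, 2014.
\bibitem[El-Yaniv et~al.(2001)]{EFKT01} R.~El-Yaniv, A.~Fiat, R.~Karp, and G.~Turpin. Optimal search and one-way trading online algorithms. \textit{Algorithmica}, 30, 2001.
\bibitem[Ito et~al.(2024)]{ITH24} S.~Ito, T.~Tsuchiya, and J.~Honda. Adaptive learning rate for follow-the-regularized-leader: Competitive analysis and best-of-both-worlds. In \textit{COLT}, PMLR 247:2522--2563, 2024. Statement numbers refer to arXiv:2403.00715.
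\bibitem[Lattimore and Szepesv\'ari(2020)]{LS20} T.~Lattimore and C.~Szepesv\'ari. \textit{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem[Lee et~al.(2026)]{LHIK26} J.~Lee, J.~Honda, S.~Ito, and C.~Kim. Adaptive learning rates with surrogate probability for follow-the-perturbed-leader. arXiv:2606.06043, 2026.
\bibitem[Lin et~al.(2019)]{Lin19} Q.~Lin, H.~Yi, J.~Pang, M.~Chen, A.~Wierman, M.~Honig, and Y.~Xiao. Competitive online optimization under inventory constraints. In \textit{ACM SIGMETRICS}, 2019. arXiv:1901.09161.
\bibitem[Lotker et~al.(2008)]{LPR08} Z.~Lotker, B.~Patt-Shamir, and D.~Rawitz. Rent, lease or buy: Randomized algorithms for multislope ski rental. In \textit{STACS}, 2008. arXiv:0802.2832.
\bibitem[McMahan and Streeter(2010)]{MS10} H.~B.~McMahan and M.~Streeter. Adaptive bound optimization for online convex optimization. In \textit{COLT}, 2010. arXiv:1002.4908.
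\bibitem[Nguyen et~al.(2025)]{NIKM25} Q.~Nguyen, S.~Ito, J.~Komiyama, and N.~A.~Mehta. Data-dependent bounds with $T$-optimal best-of-both-worlds guarantees in multi-armed bandits using stability-penalty matching. In \textit{COLT}, 2025. arXiv:2502.08143.
\bibitem[Orseau and Hutter(2021)]{OH21} L.~Orseau and M.~Hutter. Isotuning with applications to scale-free online learning. arXiv:2112.14586, 2021.
\bibitem[Pomeau and Manneville(1980)]{PM80} Y.~Pomeau and P.~Manneville. Intermittent transition to turbulence in dissipative dynamical systems. \textit{Communications in Mathematical Physics}, 74, 1980.
\bibitem[Tsuchiya and Ito(2024)]{TI24} T.~Tsuchiya and S.~Ito. A simple and adaptive learning rate for FTRL in online learning with minimax regret of $\Theta(T^{2/3})$ and its application to best-of-both-worlds. In \textit{NeurIPS}, 2024. arXiv:2405.20028.
\end{thebibliography}

\appendix

\section{Additional Related Work}\label{sec:related}
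\paragraph{Constant penalty coefficients}
When $h_t$ is constant, a suitably scaled choice $\beta_t\propto\sqrt{\sum_{j\le t}z_j}$ is known to lose at most a factor $\sqrt2$ against the best fixed rate. This tuning goes back to \citet{ACG02}, and \citet{MS10} stated such guarantees in competitive terms. Balancing the two parts of a regret bound appears in \citet{BHR07} and \citet{REGK14}. \citet{OH21} developed it into a general method. They obtain the factor $\sqrt2$ for \eqref{eq:spm} with constant $h_t$, a factor $2$ for general non-increasing stability terms, and a treatment of one-round delays by comparison with the undelayed sequence, as in \eqref{eq:compare}. The upper bound $\sqrt2$ for constant penalties is thus not new. Our results concern time-varying penalties, for which the offline optimum is itself time-varying, and the exact value at each horizon.

\paragraph{Comparison with the earlier analysis of SPM}
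The problem, the rules \eqref{eq:spm} and \eqref{eq:rule2}, the running minimum, and the hard penalty sequence $h^\circ$ are due to \citet{ITH24}. Their upper bound groups rounds by the dyadic scale of $h_t$ and estimates the online and offline costs group by group. Equation~\eqref{eq:layers} is a continuous version of this idea that separates $m_t$ from $\rho_t$ and loses nothing to rounding. Their lower bound compares two instances, whereas ours compares all prefixes of a sequence generated by \eqref{eq:rec}.

\paragraph{Competitive analysis}
Investing as much as a target ratio allows is in the spirit of threat-based trading \citep{EFKT01} and CR-Pursuit \citep{Lin19}. Lemma~\ref{lem:dec} is analogous to the decomposition of additive multislope ski rental into classical instances \citep{LPR08}. The proof of Lemma~\ref{lem:time} uses the standard method of approximating by an integral the time that an iteration spends near an almost-fixed point \citep{PM80}.

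\section{Lower Bounds on the Competitive Ratio}\label{sec:lower}
\subsection{Proof of Lemma~\ref{lem:lower}}
\begin{proof}
Let $n\le T$ be the first index with $d_n>c^2$. Suppose that a deterministic policy is $c\sqrt\xi$-competitive, and fix $u\in\re_{\ge0}^n$. For $t\le n$, the instance $((u_1,\dots,u_t,0,\dots,0),h^\circ)$ of length $T$ has optimum $2x_t$, and its rounds after $t$ have nonnegative cost. The first $t$ decisions do not depend on later inputs. Hence the schedule produced on $u$ satisfies \eqref{eq:prefix} for every $t\le n$. We construct $u$ for which no schedule does so.

If $n=1$, take $u_1=1$. Then $y_1+S_1=1/y_1+d_1y_1\ge2\sqrt{d_1}>2c$.

Let $n\ge2$. Set $x_n=1$ and $x_{t-1}=r_tx_t$, where
\[
r_n=\frac{s_{n-1}^+}{\sqrt{d_n}},\qquad r_t=\frac{s_{t-1}^+}{a_t}\quad(2\le t<n).
\]
All these ratios lie in $[0,1)$. This is clear for $r_n$. For $t<n$, put $\sigma=s_{t-1}^+<c$. The polynomial $X^2-2cX+d_t$ takes the value $2\sigma^2-2c\sigma+1\ge1-c^2/2>0$ at $\sigma$, so $\sigma$ lies below its smaller root $a_t$. We may therefore define $u_t=x_t^2-x_{t-1}^2\ge0$, with $x_0=0$.

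Assume that \eqref{eq:prefix} holds for all $t\le n$. We show by induction that
\begin{align}\label{eq:force}
S_t\ge2s_t^+x_t\qquad(1\le t<n).
\end{align}
If $x_t=0$, then $u_1=\dots=u_t=0$. In this case \eqref{eq:prefix} for the first round forces $y_1=0$, so $S_t=0$ and \eqref{eq:force} holds. Now let $x_t>0$. Then $r_{t+1}>0$, which means $s_t>0$. Also $u_t>0$, so $b=y_t/x_t$ is positive.

For $t=1$, \eqref{eq:prefix} reads $1/b+d_1b\le2c$, which implies $1/b\ge a_1$. By \eqref{eq:ids},
\[
\frac{S_1}{x_1}=\frac1b-(1-d_1)b\ge a_1-\frac{1-d_1}{a_1}=2s_1 .
\]
For $t\ge2$, put $\sigma=s_{t-1}^+$. The induction hypothesis gives
\[
\frac{S_t}{x_t}\ge g(b):=2\sigma r_t+\frac{1-r_t^2}{b},
\qquad\text{where}\quad g(1/a_t)=a_t+\frac{\sigma^2}{a_t}=2s_t .
\]
The function $b\mapsto b+g(b)$ thus equals $2c$ at $1/a_t$. It is strictly increasing on $[1/a_t,\infty)$, because $a_t^2(1-r_t^2)=a_t^2-\sigma^2\le1$ by \eqref{eq:ids}. So \eqref{eq:prefix} forces $b\le1/a_t$. As $g$ is decreasing, $S_t/x_t\ge2s_t$, which proves \eqref{eq:force}.

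Finally, put $\sigma=s_{n-1}^+$, so that $d_n=1+\sigma^2$. By \eqref{eq:force} and the AM--GM inequality,
\[
y_n+S_n\ge y_n+\frac{1-r_n^2}{y_n}+2\sigma r_n\ge2\sqrt{1-r_n^2}+2\sigma r_n=2\sqrt{d_n}>2c .
\]
This contradicts \eqref{eq:prefix} for $t=n$.
\end{proof}

\begin{remark}
The sequence above may have $u_1=0$, but the lower bound persists if instances must have $z_1>0$. Suppose that, for arbitrarily small $\epsilon>0$, some schedule satisfied all the constraints \eqref{eq:prefix} after adding $\epsilon$ to $u_1$. These schedules are bounded, since $y_t+S_t\ge y_t/\xi$. By lower semicontinuity, a limit point would satisfy the constraints for $u$ itself.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:profile}}
\begin{proof}
The bound for SPM follows from Theorem~\ref{thm:spm} and Lemma~\ref{lem:xe}(iii).

For the lower bound, first let $\nu$ have finitely many atoms $v_1>\dots>v_n\ge1$, with masses $\mu_1,\dots,\mu_n$, and set $v_{n+1}=0$. For $L>0$, consider the instance
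\[
z=(1,L\mu_1,\dots,L\mu_n),\qquad h=(1,v_1,\dots,v_n).
\]
A constant schedule is optimal, so $F^*=2\sqrt{L+1}$ and the profile is $(\delta_1+L\nu)/(L+1)\preceq\nu$. The last $n$ rounds cost $F(\beta_{2:n+1};L\mu,v)-v_1\beta_1$. Applying Lemma~\ref{lem:dec} to the instance $(L\mu,v)$ gives
\[
F(\beta;z,h)\ge2\sum_{k=1}^n(v_k-v_{k+1})\sqrt{L\sum_{j\le k}\frac{\mu_j}{v_j}}-v_1\beta_1=2\sqrt{L\,\xe(\nu)}-v_1\beta_1 .
\]
The first decision $\beta_1$ of a policy does not depend on $L$. Letting $L\to\infty$ shows that its ratio is at least $\sqrt{\xe(\nu)}$.

For general $\nu$, let $\nu_i$ be the law of $\min\{i,2^{-i}\lfloor2^i\rho\rfloor\}$ with $\rho\sim\nu$. Each $\nu_i$ is finitely supported and satisfies $\nu_i\preceq\nu$, so the ratio is at least $\sqrt{\xe(\nu_i)}$ for every $i\in\mathbb N$. These variables increase to $\rho$, so $f_{\nu_i}\to f_\nu$ pointwise by bounded convergence. Fatou's lemma gives $\liminf_i\xe(\nu_i)\ge\xe(\nu)$.
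\end{proof}

\section{Omitted Proofs in Sections~\ref{sec:setup}, \ref{sec:exact} and \ref{sec:app}}
\subsection{Proof of Lemma~\ref{lem:xe}}\label{sec:proofxe}
\begin{proof}
Suppose that $\rho\le R$ holds $\nu$-almost surely, where $R\in[1,\infty]$. For a positive measurable function $g$ on $(0,R)$, put $\bar g(\rho)=\rho^{-1}\int_0^\rho g$. Tonelli's theorem gives $\int_0^Rgf_\nu=\E_\nu[\bar g(\rho)]$. By Cauchy--Schwarz,
\begin{align}\label{eq:var}
\xe(\nu)\le\E_\nu[\bar g(\rho)]\int_0^R\frac{\dd\theta}{g(\theta)} .
\end{align}
For (i), take $R=\xi$ with $g=1$ and with $g(\theta)=\theta+\bar\rho/2$. For (ii), we may assume that $b^2=\E_\nu[\rho^2]/3$ is finite. Taking $R=\infty$ and $g(\theta)=\theta^2+b^2$ bounds $\xe(\nu)$ by $2b^2\cdot\pi/(2b)=\pi b$.

For (iii), we may assume $\xe(\nu)<\infty$. Let $R$ be the supremum of the support of $\nu$, which also bounds the support of $\nu'$, and take $g=f_\nu^{-1/2}$ on $(0,R)$. This function is non-decreasing, and hence so is $\bar g$. Therefore
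\[
\E_{\nu'}[\bar g(\rho)]\le\E_\nu[\bar g(\rho)]=\sqrt{\xe(\nu)}=\int_0^R\frac{\dd\theta}{g(\theta)} .
\]
Applying \eqref{eq:var} to $\nu'$ completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:time}}\label{sec:prooftime}
\begin{proof}
Put $\bar s=\sqrt{c^2-1}$. For $s\in[0,\bar s]$, define $a=a(s)=c-\sqrt{c^2-1-s^2}$ and the increasing function $\Phi(s)=c-1/(2a)$. For $s\in\re$, let
\[
q(s)=2s^2-2cs+1=2(s-c/2)^2+\epsilon .
\]
The roots of $X^2-2cX+1+s^2$ are $a$ and $2c-a$. It follows that $2\Phi(s)=a+s^2/a$ and $q(s)=(a-s)(2c-a-s)$. Hence
\begin{align}\label{eq:step}
\Phi(s)-s=\frac{(a-s)^2}{2a}=\frac{q(s)^2}{D(s)},\qquad D(s)=2a\,(2c-a-s)^2\in(0,8c^3].
\end{align}
For $\xi=1$, the recursion \eqref{eq:rec} is therefore $s_0=0$, $s_t=\Phi(s_{t-1})$, and $N(\epsilon)$ is the number of terms of this increasing sequence that lie in $[0,\bar s]$. This number is finite, since $q\ge\epsilon$.

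Let $\delta=\epsilon^{1/4}$ and $W=[c/2-\delta,c/2+\delta]$. As $\epsilon\to0$, we have $c/2\to1/\sqrt2$ and $\bar s\to1$, so $W\subset(0,\bar s)$ for small $\epsilon$. By \eqref{eq:step}, every step that starts outside $W$ has length $\Omega(\delta^4)$. Thus only $O(1/\epsilon)$ terms lie outside $W$.

Uniformly over $s\in W$, both $s$ and $a(s)$ tend to $1/\sqrt2$, so $D(s)\to2\sqrt2$. Moreover, $q(s)=O(\delta^2)$ and $\Phi(s)-s=O(q(s)^2)$. Since $q'$ is bounded on $[0,2]$, we get $q(y)=(1+o(1))q(s)$ for $y\in[s,\Phi(s)]$. Hence, uniformly over $s\in W$,
\begin{align}\label{eq:unit}
\int_s^{\Phi(s)}\frac{\dd y}{q(y)^2}=\frac{1+o(1)}{2\sqrt2}.
\end{align}

Since $\Phi$ is increasing, the first term that is at least $c/2-\delta$ is at most $\Phi(c/2-\delta)=c/2-\delta+O(\delta^4)$. The steps that start in $W$ therefore cover $[c/2-\delta/2,c/2+\delta]$, and their interiors are disjoint. The integral of $q^{-2}$ outside this interval is $O(\delta^{-3})$, while
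\[
\int_{-\infty}^\infty\frac{\dd y}{q(y)^2}=\frac{\pi}{2\sqrt2\,\epsilon^{3/2}} .
\]
Summing \eqref{eq:unit} shows that $(1+o(1))\pi\epsilon^{-3/2}$ terms lie in $W$. The $O(1/\epsilon)$ terms outside $W$ are negligible in comparison.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:p}}\label{sec:proofp}
\begin{proof}
Put $\alpha=1/(p+1)$. We use the identity
\begin{align}\label{eq:amgm}
\inf_{b>0}\{Xb^{-p}+Yb\}=(1+1/p)(pXY^p)^\alpha\qquad(X\ge0,\ Y>0).
\end{align}

\textit{Upper bound.} The decomposition in Lemma~\ref{lem:dec} holds verbatim for $F_p$. Together with \eqref{eq:amgm}, it gives $F_p^*\ge(1+1/p)\sum_k\lambda_k(pU_k)^\alpha$.

For $A\subseteq[T]$, let $M_t=\sum_{j\in A,\,j\le t}\Delta_j\le\beta_t$. For $t\in A$, convexity gives
\[
M_t^{p+1}-M_{t-1}^{p+1}\le(p+1)\beta_t^p\Delta_t=p(p+1)\,u_t/\rho_t .
\]
Sum this over $A=A(k,\theta)=\{t\le k:\rho_t>\theta\}$ and apply H\"older's inequality in $\theta$:
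\[
\sum_{t\le k}\rho_t\Delta_t
\le\int_0^\xi\Big(p(p+1)\sum_{t\in A(k,\theta)}\frac{u_t}{\rho_t}\Big)^\alpha\dd\theta
\le\xi^{1-\alpha}\big(p(p+1)U_k\big)^\alpha=C_p(\xi)(pU_k)^\alpha .
\]
The rule has cost $F_p=(1+1/p)\sum_k\lambda_k\sum_{t\le k}\rho_t\Delta_t$, which is thus at most $C_p(\xi)F_p^*$.

\textit{Lower bound.} Since $F_p$ is convex in $\beta$, we may assume that the policy is deterministic. On the given sequence, $F_p^*=(1+1/p)(pT)^\alpha$ and
\[
F_p=\sum_{t\le T}\beta_t^{-p}+\xi\beta_T-(\xi-1)\beta_1 .
\]
Let $B=\limsup_T\beta_T/T^\alpha$. If $B=\infty$, the ratio is unbounded. Otherwise fix $B'>B$. Then $\beta_t\le B't^\alpha$ for all large $t$, so $\sum_{t\le T}\beta_t^{-p}\ge(1-o(1))(p+1)(B')^{-p}T^\alpha$. By \eqref{eq:amgm},
\[
\limsup_{T\to\infty}\frac{F_p}{T^\alpha}\ge(p+1)(B')^{-p}+\xi B\ge(1+1/p)\,p^\alpha C_p(\xi)-\xi(B'-B).
\]
Letting $B'\downarrow B$ completes the proof.
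\end{proof}

\end{document}
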